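# The First-Order Minimax Delay for Detecting a Change from Known Autoregressive Dynamics, without Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what heavy tails cost in the online detection of a change in linear serial dependence. A stable vector autoregression with known coefficients switches, at an unknown time no later than $T$, to another stable vector autoregression with unknown coefficients. The innovations are independent, with one unknown law before the change and another after it. We assume only that these laws give zero mass to affine hyperplanes. They need not have moments or densities.

Fix the dimension and the coefficients, and bound the probability of ever raising a false alarm by $\alpha\le 1/2$. As $(T+1)/\alpha\to\infty$, we prove that the minimax expected delay over all such laws is
$$(1+o(1))\,\kappa^{-1}\log\{(T+1)/\alpha\},$$
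provided $\kappa>0$. Here $2\kappa$ is the logarithm of the operator capacity of the filter linking the two models. Gaussian innovations alone give the same value, so heavy tails do not affect even the leading constant. One stopping rule attains the bound uniformly in the laws. The same rule is first-order optimal for each post-change law that has a density of finite entropy and a moment of some positive order. The main tool is an entropy power inequality at a fixed resolution.

INDEX WORDS: autocovariance change point, online detection, heavy-tailed time series, minimax delay, entropy power inequality

# Chapter 1. Introduction

## 1.1 Overview

Han (2023) monitors the autocovariances of a heavy-tailed time series with truncated CUSUM statistics. Under four moments and geometrically decaying dependence, that work gives delay bounds that are logarithmic in the change time and in $1/\alpha$. Its lower bound concerns independent Gaussian scalars. These results leave a basic question open: how much longer must one wait because the noise is heavy-tailed and its law is unknown?

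An experiment in Section 3.5.2 of that work isolates the question. White noise turns into a VAR(1) process with the same covariance matrix, so that the second-order change lies entirely in the lagged autocovariances. In Table 3.10, the element-wise truncated statistic reacts faster under log-normal noise than under Gaussian noise. This suggests that heavy tails may not be the difficult case at all.

We prove that they are not. The setting is a change between two stable vector autoregressions of any fixed dimension, with known pre-change coefficients and independent innovations. Over all innovation laws that do not charge hyperplanes, the minimax delay equals its Gaussian value to first order. The Gaussian version of the experiment above is a least favourable instance.

The difficulty is that the supremum over laws is taken *before* the limit. For one regular scalar law, the entropy power inequality shows that the past carries at least as much information about the present as in the Gaussian case. However, that information might lie at scales that $n$ observations cannot resolve. The law may consist of $n^2$ distant clusters, be spread over $e^n$ orders of magnitude, or lie close to a curve. The process need not even have a stationary version. We show that the Gaussian amount of information, up to any fixed loss, is always visible through a bounded number of half-spaces.

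The result identifies a statistical limit. We give no explicit rate for the $o(1)$ term and no fast implementation of the statistic, and we do not treat unknown pre-change coefficients.

## 1.2 Earlier work on online change point detection

Lai (1998) gives information bounds on the delay for dependent data. Our lower bound follows his change of measure, as do the bounds of Yu et al. (2020) and Han (2023). Pergamenchtchikov and Tartakovsky (2018) and Pergamenchtchikov et al. (2022) obtain first-order optimal rules for changes in autoregressive coefficients when the innovation density is specified.

Unnikrishnan et al. (2011) identify least favourable laws for independent observations under a stochastic ordering condition. Bhattacharyya and Ramdas (2026) use conformal martingales to build distribution-free detectors with first-order guarantees. Moen (2025) obtains nearly optimal delay rates for covariance changes in independent sub-Gaussian data. Tang et al. (2026) do so for mean changes under heavy tails and contamination. Xu et al. (2026) develop tail-robust autocovariance estimation under moment and dependence conditions.

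The closest antecedents in spirit are the theorem of Chernoff and Savage (1958) and its serial versions (Hallin, 1994; Hallin and Paindaveine, 2004). They show that normal-score rank tests are at least as efficient as Gaussian procedures. Those results concern local alternatives and a fixed regular density, assumed elliptical in the multivariate case. We treat changes of fixed size, uniformly over the laws.

## 1.3 Earlier work on the tools

The use of the entropy power inequality (Stam, 1959) to compare linear filters is familiar from deconvolution (Donoho, 1981). The matrix Fisher information inequality behind Lemma 2.6.1 goes back to Zamir (1998). Operator capacity was introduced by Gurvits (2004).

Tao (2010) proved an asymptotic entropy power inequality for two identically distributed discrete summands; see Wang (2026) for recent progress. We need an inequality for general laws and matrix coefficients, observed through noise. Its proof borrows the sampling method of Croot and Sisask (2010) and an entropy form of the sumset calculus for dilates (Bukh, 2008).

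Our statistic combines two known ideas: tests based on types (Hoeffding, 1965) and the maximization of empirical mutual information over partitions (Reshef et al., 2011).

## 1.4 Organization of this paper

Section 2.1 sets up the problem and Section 2.2 defines the procedure. Sections 2.3 and 2.4 give matching bounds for the delay. Section 2.5 states the entropy inequality. All proofs are in Section 2.6.

## 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. Logarithms are natural, $h$ is differential entropy and $I(\cdot\,;\cdot)$ is mutual information. The vector $N_\Gamma$ is centered Gaussian with covariance $\Gamma$ and is independent of everything else. We write $N,N'$ for independent standard Gaussian vectors, and $L$ for the lag operator.

# Chapter 2. Autocovariance change point detection without moment conditions

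## 2.1 Problem Setup

Let $\mathcal P$ be the set of probability laws on $\mathbb R^d$ that give zero mass to every affine hyperplane. Let
$$A(z)=I_d-\sum_{j=1}^pA_jz^j,\qquad B(z)=I_d-\sum_{j=1}^pB_jz^j$$
be real matrix polynomials. They are fixed throughout.

**Assumption 1.** *Neither $\det A(z)$ nor $\det B(z)$ vanishes for $|z|\le1$. We have $Y_t=0$ for $t\le0$ and, for some $\Delta\in\{0,1,\dots,\infty\}$,*
$$A(L)Y_t=\epsilon_t\quad(1\le t\le\Delta),\qquad B(L)Y_t=\epsilon_t\quad(t>\Delta).$$
*The $\epsilon_t$ are independent, with law $F_0\in\mathcal P$ for $t\le\Delta$ and law $F\in\mathcal P$ for $t>\Delta$.*

The statistician knows $A$, but not $B$, $\Delta$, $F_0$ or $F$. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. Let $\mathcal T(\alpha)$ be the set of stopping times $\tau$ with $\mathbb P_\infty(\tau<\infty)\le\alpha$ for every $F_0\in\mathcal P$. For an integer $T\ge0$, define
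$$\mathcal D_T(\tau,F)=\sup_{0\le\Delta\le T}\ \sup_{F_0\in\mathcal P}\ \mathbb E_\Delta[\tau-\Delta\mid\tau>\Delta],\qquad \Lambda=\log\frac{T+1}{\alpha}.$$
Limits of delays are taken as $\Lambda\to\infty$ with $\alpha\le1/2$. This covers both small $\alpha$ and late changes.

Write $A(z)B(z)^{-1}=\sum_{k\ge0}C_kz^k$. Then $C_0=I_d$ and $\|C_k\|$ decays geometrically. We measure the size of the change by
$$\kappa=\frac12\log\ \inf_{\Sigma\succ0}\frac{\det\big(\sum_{k\ge0}C_k\Sigma C_k^\top\big)}{\det\Sigma}.\tag{2.1.1}$$
The infimum is the capacity of the map $\Sigma\mapsto\sum_kC_k\Sigma C_k^\top$.

Call $F$ *regular* if it has a density with finite entropy and $\int|x|^a\,dF<\infty$ for some $a>0$. For regular $F$ and independent $U_k\sim F$, put
$$\kappa(F)=h\Big(\sum_{k\ge0}C_kU_k\Big)-h(U_0).$$
This is finite, because the sum also has a moment of positive order. Regularity is needed only for statements about an individual law.

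**Remark 2.1.1.** If $d=1$, then
$$\kappa=\frac12\log\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\big|A(e^{i\omega})/B(e^{i\omega})\big|^2d\omega\Big\},$$
which is positive whenever $A\ne B$. If $A(z)=I_d$ and $B(z)=(1-\rho z)I_d$, then $\kappa=-\frac d2\log(1-\rho^2)$ and every $\Sigma$ attains the infimum. For $d\geq 2$ one can have $\kappa=0$ with $A\ne B$, for instance when $C_1,C_2,\dots$ are all strictly upper triangular.

## 2.2 Partition-type Statistic

Define the residuals $X_t=A(L)Y_t$. They are i.i.d. before the change.

A *$K$-map* on a Euclidean space records which of $K$ given half-spaces contain a point. The half-spaces may be open, closed, empty or the whole space. Let $K_n=1+\lfloor(\log n)/3\rfloor$. For $n+K_n\le t$, let $\hat I_{n,t}$ be the largest mutual information of the empirical law of the pairs
$$\big(\pi(X_s),\ \chi(X_{s-1},\dots,X_{s-K_n})\big),\qquad t-n<s\le t,$$
over all $K_n$-maps $\pi$ on $\mathbb R^d$ and $\chi$ on $\mathbb R^{dK_n}$. Only finitely many labelings of the data occur, so the maximum is attained. Set
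$$\xi_{n,t}=6d\,4^{K_n}\log(3n)+\log\frac{2n(n+1)\,t\log^2(et)}{\alpha}.$$
The first term is $O(\sqrt n)$.

> **Algorithm 1.** Input: $\{Y_t\}$, $A$, $\alpha$.
>
> For $t=1,2,\dots$, compute $X_t$. Stop if $n\hat I_{n,t}\ge\xi_{n,t}$ for some $n$ with $n+K_n\le t$.
>
> Output: the stopping time $\hat\Delta_\alpha$.

**Theorem 2.2.1** (False alarms). *For every law $F_0$ on $\mathbb R^d$, we have $\mathbb P_\infty(\hat\Delta_\alpha<\infty)\le\alpha$.*

## 2.3 Upper bound for the detection delay

The central fact is that the statistic finds the Gaussian amount of information uniformly in the law.

**Proposition 2.3.1** (Uniform power). *Suppose Assumption 1 holds, and let $\eta>0$.*

*(a) As $n\to\infty$,*
$$\mathbb P_\Delta\big(\hat I_{n,t}<\kappa-\eta\mid\mathcal F_{t-n-K_n}\big)\to0,$$
*uniformly in $F_0,F\in\mathcal P$, in $\Delta$, in $t\ge\Delta+n+K_n$ and in the observed past.*

*(b) For a fixed regular $F$, the same holds with $\kappa(F)$ in place of $\kappa$.*

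**Theorem 2.3.1** (Detection delay). *Suppose Assumption 1 holds. If $\kappa>0$, then*
$$\sup_{F\in\mathcal P}\mathcal D_T(\hat\Delta_\alpha,F)\le(1+o(1))\,\Lambda/\kappa .$$
*If $F$ is a fixed regular law with $\kappa(F)>0$, then $\mathcal D_T(\hat\Delta_\alpha,F)\le(1+o(1))\,\Lambda/\kappa(F)$.*

## 2.4 Lower bound for the detection delay

**Proposition 2.4.1.** *Suppose Assumption 1 holds and $F$ is a fixed regular law. Then, with $1/0=\infty$,*
$$\liminf\ \Lambda^{-1}\inf_{\tau\in\mathcal T(\alpha)}\mathcal D_T(\tau,F)\ge1/\kappa(F).$$
*If $F=\mathcal N(0,\Sigma)$, this remains true when $F_0$ is known to equal $\mathcal N(0,\sum_kC_k\Sigma C_k^\top)$.*

The competing rules here may depend on $B$, $F$ and $T$. By (2.1.1), $\kappa$ is the infimum of $\kappa(F)$ over centered Gaussian laws. Combining the two bounds therefore gives the main result.

**Theorem 2.4.1** (Minimax delay). *Suppose Assumption 1 holds, with $A$ known and $A,B$ fixed. If $\kappa>0$, then*
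$$\inf_{\tau\in\mathcal T(\alpha)}\ \sup_{F\in\mathcal P}\ \mathcal D_T(\tau,F)=\frac{1+o(1)}{\kappa}\,\log\frac{T+1}{\alpha}.$$
*The same asymptotic value is obtained when $F_0$ and $F$ are restricted to Gaussian laws. Algorithm 1 attains it. The algorithm also attains $\inf_\tau\mathcal D_T(\tau,F)\sim\Lambda/\kappa(F)$ for every fixed regular $F$ with $\kappa(F)>0$. If $\kappa=0$, the minimax delay divided by $\Lambda$ tends to infinity.*

**Remark 2.4.1.** The two bounds imply $\kappa(F)\ge\kappa$, and the gain can be large. For $d=1$ and symmetric stable innovations of index $a$, we have $\kappa(F)=a^{-1}\log\sum_k|C_k|^a$. When white noise becomes an AR(1) process with coefficient $1/2$, this equals $\frac12\log\frac43$ for Gaussian noise and $\log2$ for Cauchy noise. The asymptotic worst-case delay under Cauchy noise is thus about $4.8$ times shorter.

**Remark 2.4.2.** The proof of Theorem 2.3.1 also bounds $\mathbb E_\Delta(\hat\Delta_\alpha-\Delta)_+$. Suppose that $G$ series of dimension $d$ are monitored, each following the model, with arbitrary dependence between them. Run the algorithm on each at level $\alpha/G$ and stop at the first alarm. The false alarm probability is at most $\alpha$. A fixed change of size $\kappa>0$ in any one series is detected with expected delay at most $(1+o(1))\kappa^{-1}\log\{G(T+1)/\alpha\}$, however fast $G$ grows.

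## 2.5 An entropy power inequality at finite resolution

For $d\times d$ matrices $C_0=I_d,C_1,\dots,C_m$, let $\kappa_m$ be given by (2.1.1) with the sum stopped at $m$.

**Theorem 2.5.1.** *For all $d,m\geq 1$, $M\ge1$ and $\eta>0$, there is $\delta\in(0,1)$ with the following property. Let $\|C_k\|\le M$ for $1\le k\le m$, and let $U_0,\dots,U_m$ be bounded i.i.d. random vectors. Suppose that for all $b\in\mathbb R^d$ and $z\in\mathbb R$,*
$$\mathbb P(|\langle b,U_0\rangle-z|\le1)\ge\delta\quad\Longrightarrow\quad\max_{1\le k\le m}|C_k^\top b|\le1.\tag{2.5.1}$$
*Then*
$$h\Big(\sum_{k=0}^mC_kU_k+N\Big)-h(U_0+N)\ge\kappa_m-\eta .$$

The same noise appears in both terms. The left side is therefore the information about $\sum_{k\ge1}C_kU_k$ that survives when the full sum is observed at unit resolution. Condition (2.5.1) excludes thin slabs of mass $\delta$ in the directions on which the filter acts. The number $\delta$ does not depend on the law or on its support.

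## 2.6 Proofs for chapter 2

We use standard properties of entropy and mutual information (Cover and Thomas, 2006), together with the following facts. Let $Z$ be bounded and $\Gamma\succ0$, and let $J_Z(\Gamma)$ be the Fisher information matrix of $Z+N_\Gamma$. It is continuous and nonincreasing in $\Gamma$. The convolution and Cramér–Rao inequalities, and de Bruijn's identity, give
$$\Gamma\preceq J_Z(\Gamma)^{-1}\preceq\Gamma+\operatorname{Cov}Z,\qquad \frac{d}{ds}h(Z+N_{\Gamma(s)})=\frac12\operatorname{tr}\{J_Z(\Gamma(s))\Gamma'(s)\}.\tag{2.6.1}$$
Data processing gives
$$h(Z+MN)\le h(Z+N)+d\log M\qquad(M\ge1),\tag{2.6.2}$$
and the same bound with $N$ replaced by any positive multiple of $N$. For probability measures $\nu,\nu'$ and an event $E$, data processing also gives
$$\nu(E)\log\{1/\nu'(E)\}\le\mathrm{KL}(\nu\|\nu')+\log2.\tag{2.6.3}$$

### 2.6.1 Proof of Theorem 2.2.1

Fix $n,t$ and write $K=K_n$. Condition on $X_1,\dots,X_{t-n}$ and on the multiset of the next $n$ residuals. Their order is then uniformly random.

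Fix $\pi$, $\chi$ and a transition matrix $q$ from labels of $\chi$ to labels of $\pi$. Let $\pi_s,\chi_s$ be the labels at time $s$, and let $n_j$ count label $j$ of $\pi$ in the window. The conditional probabilities of the successive labels $\pi_s$, given the past, have product $\prod_jn_j!/n!$. Taking conditional expectations one step at a time gives
$$\mathbb E\Big[\frac{n!}{\prod_jn_j!}\prod_sq(\pi_s\mid\chi_s)\Big]\le1.$$

Let $\hat H$ denote empirical entropy. The multinomial coefficient is at least $(n+1)^{-2^K}e^{n\hat H(\pi)}$. If $q$ is the empirical transition matrix, the product equals $e^{-n\hat H(\pi\mid\chi)}$. There are at most $(n+1)^{4^K}$ empirical transition matrices.

By Sauer's lemma, half-spaces cut at most $(u+1)^{v+1}$ subsets from $u$ points of $\mathbb R^v$. Under the conditioning, the lag vector has at most $(n+K)^K$ possible values. So there are at most $(n+1)^{K(d+1)}$ distinct maps $\pi$ and $(n+K+1)^{K^2(dK+1)}$ distinct maps $\chi$ on the possible values.

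Sum over all these choices and use $K\le n$ and $K^3\le4^K$. This yields
$$\mathbb E\,e^{n\hat I_{n,t}}\le(3n)^{6d4^K}.$$
Markov's inequality and a union bound finish the proof, because $\sum_n1/\{n(n+1)\}=1$ and $\sum_t1/\{t\log^2(et)\}\le2$. □

### 2.6.2 Proof of Theorem 2.5.1

Write
$$P=\sum_{k=1}^mC_kU_k,\qquad X=U_0+P,\qquad \Psi(\Gamma)=\sum_{k=1}^mC_k\Gamma C_k^\top,\qquad\Phi(\Gamma)=\Gamma+\Psi(\Gamma).$$

**Lemma 2.6.1.** *For every $\Gamma\succ0$, we have $h(X+N_{\Phi(\Gamma)})-h(U_0+N_\Gamma)\ge\kappa_m$.*

*Proof.* Realize $X+N_{\Phi(\Gamma)}$ as $S=\sum_{k=0}^mC_kV_k$, where the $V_k$ are independent copies of $U_0+N_\Gamma$. Let $\psi_k$ and $\psi$ be the scores of $V_k$ and $S$. Integration by parts gives $\mathbb E[\psi_k\mid S]=C_k^\top\psi$. With $J=J_{U_0}(\Gamma)$ and $H=\Phi(J^{-1})$, it follows that
$$H\psi=\mathbb E\Big[\sum_kC_kJ^{-1}\psi_k\,\Big|\,S\Big].$$
Comparing covariances gives $HJ_X(\Phi(\Gamma))H\preceq H$. Hence $\operatorname{tr}\{J_X(\Phi(\Gamma))H\}\le d$.

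Now solve $\Gamma'(s)=J_{U_0}(\Gamma(s))^{-1}$ with $\Gamma(0)=\Gamma$. By (2.6.1), a solution exists for all $s\geq 0$ and satisfies $\Gamma(s)\succeq(1+s)\Gamma$. Along this path, $h(U_0+N_{\Gamma(s)})$ has derivative $d/2$, while $h(X+N_{\Phi(\Gamma(s))})$ has derivative at most $d/2$. The entropy difference in the lemma is therefore nonincreasing in $s$. At time $s$ it is at least
$$\tfrac12\log\det\Phi(\Gamma(s))-\tfrac12\log\det\{\Gamma(s)+\operatorname{Cov}U_0\},$$
which is at least $\kappa_m-o(1)$ as $s\to\infty$. □

**Lemma 2.6.2.** *There is $c=c(d,m,M)$ such that, for all $\Gamma\succeq0$ and $i\ge0$, the matrix $S=\sum_{j=i}^{i+d^2-1}\Psi^j(\Gamma)$ satisfies $\Psi(S)\preceq cS$.*

*Proof.* The map $\Psi$ acts on a space of dimension $d^2$ and has norm at most $mM^2$. By the Cayley–Hamilton theorem, $\Psi^{d^2}$ is a combination of lower powers with bounded coefficients. Every $\Psi^j(\Gamma)$ is positive semidefinite, so replacing the coefficients by their absolute values gives an upper bound. □

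In Lemma 2.6.1 the sum $X$ receives more noise than $U_0$. We shall find a covariance at which the extra noise hardly changes the entropy.

*Proof of Theorem 2.5.1.* Constants $c$ depend only on $d,m,M$. Let $U,U',U''$ be further independent copies of $U_0$. Put
$$I_0=h(X+N)-h(U_0+N)=I(P;X+N).$$
We may assume $I_0\le\kappa_m$, and then $I_0\le c$. Let $\mathcal W$ be the list, with multiplicities, of products $C_{k_1}\cdots C_{k_j}$ with $2\le j\le d^2+1$ and $1\le k_i\le m$.

**Step 1: Products of the coefficients carry bounded information.** For a matrix $w$, put
$$H(w)=h(U+wU'+N)-h(U+N),\qquad\Theta(k,w)=I\big(U';C_k(U+wU')+N\big).$$
Adding independent summands increases entropy, so $H(C_k)\le I_0$.

Since $\|C_k\|\le M$, we can generate $C_k(U+wU')+N$ from $U+wU'+N/M$ by applying $C_k$ and adding Gaussian noise. Data processing and (2.6.2) give
$$\Theta(k,w)\le H(w)+d\log M.$$
Also,
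$$H(C_kw)\le h\big(U''+C_k(U+wU')+N\big)-h(U''+N)\le\Theta(k,w)+H(C_k).$$
By induction, $H(w')\le c$ for all products $w'$ of length between $1$ and $d^2$.

Every $w\in\mathcal W$ has the form $C_kw'$ for such a $w'$, and $P$ contains the independent summand $C_kU_k$. Thus
$$I(U';P+N'+wU')\le\Theta(k,w')\le c\qquad(w\in\mathcal W).\tag{2.6.4}$$

**Step 2: The smoothed sum has many almost periods.** Let $f$ and $g$ be the densities of $U_0+N$ and $X+N+N'$. Fix $\sigma\in(0,1)$. We claim that there are $\delta=\delta(d,m,M,\sigma)\in(0,1)$ and a bounded set $S$ with $\mathbb P(U_0\in S)\ge\delta$ such that
$$\|g(\cdot-wu)-g\|_{L^1}\le\sigma^2\qquad(u\in S-S,\ w\in\mathcal W).\tag{2.6.5}$$

Put $\tilde P=P+N'$, so that $g=\mathbb Ef(\cdot-\tilde P)$. Let $r(x,y)=f(x-y)/g(x)$. Under the joint law of $(\tilde P+U_0+N,\tilde P)$, the mean of $\log r$ is at most $I_0+\frac d2\log2$, by (2.6.2). The mean of its negative part is at most $1$. Hence $\{r>e^a\}$ has joint probability at most $c/a$ for every $a>0$.

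Split $r$ at the level $e^a$. Bound the variance of the lower part using $\mathbb E\,r(x,\tilde P)=1$. For independent copies $\tilde P_j$ of $\tilde P$, this gives
$$\mathbb E\Big\|\frac1\ell\sum_{j=1}^\ell f(\cdot-\tilde P_j)-g\Big\|_{L^1}\le\sqrt{e^a/\ell}+2c/a .$$
Choose $a$ and then $\ell$ so that the right side is at most $\sigma^2/(4|\mathcal W|)$.

Take independent copies $\tilde P_{w,j}$, for $w\in\mathcal W$ and $j\le\ell$. Set
$$O_{w,j}=\tilde P_{w,j}+wU',\qquad \hat g_w=\frac1\ell\sum_jf(\cdot-O_{w,j}).$$
The $O_{w,j}$ are conditionally independent given $U'$, so (2.6.4) yields $I(U';O)\le c\ell|\mathcal W|$. By Markov's inequality, the event
$$\max_{w\in\mathcal W}\|\hat g_w-g(\cdot-wU')\|_{L^1}\le\sigma^2/2$$
has probability at least $1/2$. By (2.6.3), its probability under the product of the laws of $U'$ and $O$ is at least
$$\delta=\exp\{-2(c\ell|\mathcal W|+\log2)\}.$$
For some value of $O$, the section $S$ of this event therefore has mass at least $\delta$. Intersect it with the support of $U_0$. The triangle inequality gives (2.6.5).

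**Step 3: Choice of a covariance.** Assume (2.5.1) with this $\delta$. Choose a basis $u_1,u_2,\dots\in S-S$ of the span of $S-S$ whose volume is at least half the supremum. By Cramer's rule, every element of $S-S$ has coordinates at most $2$ in absolute value. Put $\Gamma_u=\sum_iu_iu_i^\top$.

If $b^\top\Gamma_ub\le1/(4d)$, then $|\langle b,x-y\rangle|\le1$ for all $x,y\in S$. Condition (2.5.1) then gives $|C_k^\top b|\le1$ for $1\le k\le m$. By homogeneity $C_kC_k^\top\preceq4d\,\Gamma_u$, and so $\Psi(I_d)\preceq4dm\,\Gamma_u$. Define
$$\Gamma_1=\sum_{j=2}^{d^2+1}\Psi^j(\Gamma_u)=\sum_{w\in\mathcal W}\sum_i(wu_i)(wu_i)^\top,\qquad\Gamma=2I_d+\sigma^{-2}\Gamma_1 .$$
Then $\Psi^3(I_d)\preceq c\Gamma_1$. Lemma 2.6.2 gives $\Psi^3(\Gamma_1)\preceq c\Gamma_1$. Consequently
$$\Psi^3(\Gamma)\preceq c\sigma^{-2}\Gamma_1.\tag{2.6.6}$$

**Step 4: The Fisher information is small along the almost periods.** Let $v=wu_i$. Since $vv^\top\preceq\sigma^2\Gamma$, we have $v^\top\Gamma^{-1}v\le\sigma^2$.

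The density $g_\Gamma$ of $X+N_\Gamma$ is a convolution of $g$ with a probability measure, so it also satisfies (2.6.5). Differentiating the Gaussian kernel gives $\|\partial_v^2g_\Gamma\|_{L^1}\le2\sigma^2$. Taylor's formula then gives $\|\partial_vg_\Gamma\|_{L^1}\le2\sigma^2$.

The directional score $\psi_v=\partial_vg_\Gamma/g_\Gamma$, evaluated at $X+N_\Gamma$, equals $-\mathbb E[v^\top\Gamma^{-1}N_\Gamma\mid X+N_\Gamma]$. Hence $\mathbb E\psi_v^4\le3\sigma^4$. By Hölder's inequality,
$$v^\top J_X(\Gamma)v=\mathbb E\psi_v^2\le(\mathbb E|\psi_v|)^{2/3}(\mathbb E\psi_v^4)^{1/3}\le3\sigma^{8/3}.$$
Summing over $v$ and using (2.6.6), we obtain
$$\operatorname{tr}\{J_X(\Gamma)\Psi^3(\Gamma)\}\le c\sigma^{2/3}.$$

**Step 5: Conclusion.** For $\lambda>0$, set $\Gamma_*=\Gamma+\lambda\Psi(\Gamma)+\lambda^2\Psi^2(\Gamma)$. Then
$$\Psi(\Gamma_*)\preceq\lambda^{-1}\Gamma_*+\lambda^2\Psi^3(\Gamma).$$
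We also have $J_X(\Gamma_*)\preceq\Gamma_*^{-1}$ and $J_X(\Gamma_*)\preceq J_X(\Gamma)$. By (2.6.1) and the monotonicity of $J_X$,
$$h(X+N_{\Phi(\Gamma_*)})-h(X+N_{\Gamma_*})\le\tfrac12\operatorname{tr}\{J_X(\Gamma_*)\Psi(\Gamma_*)\}\le\frac d{2\lambda}+c\lambda^2\sigma^{2/3}.$$
Choose $\lambda=d/\eta$, and then $\sigma$ so that the right side is at most $\eta$. This determines $\delta$ from $d,m,M,\eta$ alone.

Lemma 2.6.1 now gives $I(P;X+N_{\Gamma_*})\ge\kappa_m-\eta$. Since $\Gamma_*\succeq I_d$, data processing gives $I_0\ge\kappa_m-\eta$. □

### 2.6.3 Proof of Proposition 2.3.1

We need two elementary lemmas. The first replaces any assumption of stationarity or mixing.

**Lemma 2.6.3.** *Let $V_s$ be adapted, with values in a countable set. Fix $\ell\geq 1$, and let $\mu_s$ be the law of $V_s$ given $\mathcal F_{s-\ell}$. Then*
$$\mathbb E\sum_v\Big(\frac1n\sum_{s=1}^n[\mathbb 1\{V_s=v\}-\mu_s(v)]\Big)^2\le\frac{2\ell}n .$$

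*Proof.* View each summand as a square-summable vector indexed by $v$. Its squared norm has mean at most $1$. Two such vectors are uncorrelated when their indices differ by at least $\ell$. □

In particular, the empirical law and the averaged conditional law agree up to $o_{\mathbb P}(1)$ on all sets of bounded cardinality at once. These sets may be chosen after seeing the data.

**Lemma 2.6.4.** *If $Z,Z'$ are bounded and $|Z-Z'|\le\theta\le1/2$, then $|h(Z+N)-h(Z'+N)|\le(d+1)\theta$.*

*Proof.* Split $N$ into independent parts $N^{(1)},N^{(2)}$ with covariances $(1-\theta)I_d$ and $\theta I_d$. Then
$$I(Z';Z'+N)\le I(Z;Z+N^{(1)})+I(Z'-Z;Z'-Z+N^{(2)})\le I(Z;Z+N)+\frac d2\log\frac1{1-\theta}+\frac\theta2 .$$
The same holds with $Z$ and $Z'$ exchanged. □

*Proof of Proposition 2.3.1.* Let $\kappa_*=\kappa$ in case (a) and $\kappa_*=\kappa(F)$ in case (b). We may assume $\eta<\kappa_*$. Relabel the window as $s=1,\dots,n$, and fix the past up to time $-K_n$.

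Suppose the claim fails. Then, along a subsequence, there are pasts and laws $F=F_n$ (a constant law in case (b)) for which
$$\mathcal G=\{\hat I<\kappa_*-\eta\}$$
has probability bounded away from zero. Here $\hat I$ is the statistic of this window. All objects below may depend on $n$, and $\epsilon$ denotes a vector with law $F$. We use the following terms.

- *Bounded* means bounded independently of $n$.
- A statement is *typical* if it holds on $\mathcal G$ outside an event of probability $o(1)$. For large $n$, finitely many typical statements hold together with positive probability.
- A deterministic vector $b$ is *concentrated* if $\mathbb P(|\langle b,\epsilon\rangle-z|\le1)\ge\beta$ for all large $n$, for some $z=z_n$ and some constant $\beta>0$.
- A random vector is *clustered* if, for each $\gamma>0$ and all large $n$, it lies with probability at least $1-\gamma$ in a union of boundedly many unit cubes. The cubes may be arbitrarily far apart.

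If $\langle b,\epsilon\rangle$ is clustered, then $b$ is concentrated. We write $\mathrm{fr}\{\cdot\}$ for the fraction of indices $s\le n$ with a given property.

**Step 0: Truncation of the filter.** In case (a), fix $m$ with $\kappa_m\ge\kappa-\eta/4$. To see that this is possible, let $C_0,\dots,C_{m_0}$ span all the $C_k$. Expand $C_k$ in these matrices and apply the Cauchy–Schwarz inequality. For a constant $c$ and all $\Sigma\succeq0$, this gives
$$C_k\Sigma C_k^\top\preceq c\|C_k\|^2\sum_{j\le m_0}C_j\Sigma C_j^\top.$$
Thus $\kappa\le\kappa_m+\frac d2\log(1+c\sum_{k>m}\|C_k\|^2)$ for $m\ge m_0$.

In case (b), let the $U_k$ be independent with law $F$, and write $P^{(m)}=\sum_{k=1}^mC_kU_k$. Then $\kappa(F)=I(P^{(\infty)};U_0+P^{(\infty)})$. Mutual information is lower semicontinuous under weak convergence. So we can fix $m$ and $\omega>0$ with
$$I\big(P^{(m)};U_0+P^{(m)}+N/\omega\big)>\kappa(F)-\eta/2.\tag{2.6.7}$$

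The polynomial $A(z)-\sum_{k\le m}C_kz^kB(z)$ is divisible by $z^{m+1}$. For large $n$ we therefore have
$$X_s=\epsilon_s+P_s,\qquad P_s=\sum_{k=1}^mC_k\epsilon_{s-k}+R_s,$$
where $R_s$ is $\mathcal F_{s-m-1}$-measurable. The remainder $R_s$ need not be small.

**Step 1: Prediction from boundedly many residuals.** *Let $b$ be concentrated, and let $\sigma,\gamma>0$. There are $\mathcal F_{s-m-1}$-measurable variables $\rho_s$ with*
$$\mathrm{fr}\{|\rho_s|>\sigma\}\le\gamma+o_{\mathbb P}(1)$$
*such that $Z_s=\langle b,P_s\rangle+\rho_s$ is a fixed order statistic of boundedly many affine functions of boundedly many lags of $X_s$.*

Write $\det A(x)=\prod_{i=1}^r(1-\lambda_ix)$, where $|\lambda_i|<1$. For an integer $q\geq 1$, the real polynomial
$$a_q(x)=\prod_{i=1}^r(1-\lambda_i^qx^q)=1+\sum_{j=1}^ra_{q,j}x^{jq}$$
is divisible by $\det A(x)$. Moreover, $a_{q,j}\to0$ as $q\to\infty$. Hence $G_q=a_qBA^{-1}$ is a matrix polynomial with $G_q(0)=I_d$ and $G_q(L)X_s=a_q(L)\epsilon_s$. With $z$ and $\beta$ as in the definition of a concentrated vector, we obtain
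$$\langle b,X_s-G_q(L)X_s\rangle+z\sum_ja_{q,j}=\langle b,P_s\rangle+e_s^{(q)},\qquad e_s^{(q)}=-\sum_{j=1}^ra_{q,j}\big(\langle b,\epsilon_{s-jq}\rangle-z\big).$$
The left side of the first identity is an affine function of past residuals.

Take $\nu$ distinct primes $q>\max(m,r)$, all so large that $\sum_j|a_{q,j}|\le\sigma$. For fixed $s$, the variables $e_s^{(q)}$ involve disjoint lags, so they are independent. Each lies in $[-\sigma,\sigma]$ with probability at least $\beta^r$.

Let $\nu_-$ count those below $-\sigma$, and let $\nu_+$ count those at most $\sigma$. Then $\mathbb E\nu_+-\mathbb E\nu_-\ge\nu\beta^r$. Let $k=\lceil(\mathbb E\nu_-+\mathbb E\nu_+)/2\rceil$. By Chebyshev's inequality, $\nu_-<k\le\nu_+$ with probability at least $1-\gamma$ when $\nu$ is a large enough constant.

Let $\rho_s$ be the $k$-th smallest of the $e_s^{(q)}$. Then $\mathbb P(|\rho_s|>\sigma)\le\gamma$. Since $\rho_s$ depends only on boundedly many recent innovations, Lemma 2.6.3 gives the frequency bound.

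Any comparison of $Z_s$ with a threshold is determined by boundedly many half-spaces in the lagged residuals. As $K_n\to\infty$, boundedly many such comparisons are available to the statistic $\hat I$.

**Step 2: Concentration forces clustering.** *Let $b$ be concentrated. Then $\langle C_k^\top b,\epsilon\rangle$ is clustered for $1\le k\le m$. Also, for each $\gamma>0$, typically all but a fraction $\gamma$ of the numbers $\langle b,R_s\rangle$ lie in boundedly many unit intervals.*

Take $Z_s$ from Step 1 with $\sigma=1$, and put $x_s=\langle b,X_s\rangle-z$. Choose an integer $\ell$ with $(\kappa_*+\log2)/\log\ell\le\gamma$. Take empirical quantiles $z_1,\dots,z_\ell$ such that each component of $\mathbb R\setminus\{z_1,\dots,z_\ell\}$ contains at most $n/\ell$ of the $x_s$. Partition both axes into these points and components.

On $\mathcal G$, the empirical mutual information between the cells of $x_s$ and $Z_s$ is at most $\kappa_*$. Under the product of the empirical marginals, the two lie in the same component with probability at most $1/\ell$. By (2.6.3),
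$$\mathrm{fr}\{x_s\text{ and }Z_s\text{ lie in the same component}\}\le\gamma .$$

Let $\mathcal U$ be a union of at most $3\ell$ intervals $[j,j+1)$, $j\in\mathbb Z$, that covers every $[z_i-1,z_i+1]$. Suppose that $|\langle b,\epsilon_s\rangle-z|\le1$, $|\rho_s|\le1$ and $\langle b,P_s\rangle\notin\mathcal U$. Then $x_s$ and $Z_s$ are both within distance $1$ of $\langle b,P_s\rangle$, so they lie in the same component. Hence, on $\mathcal G$,
$$\mathrm{fr}\{|\langle b,\epsilon_s\rangle-z|\le1,\ \langle b,P_s\rangle\notin\mathcal U\}\le2\gamma+o_{\mathbb P}(1).$$

Apply Lemma 2.6.3 with lag $1$ to the indicator of the first condition, and to that indicator paired with $\lfloor\langle b,P_s\rangle\rfloor$. This gives, on $\mathcal G$,
$$\mathrm{fr}\{\langle b,P_s\rangle\notin\mathcal U\}\le2\gamma/\beta+o_{\mathbb P}(1).$$

Given the data, let $\mathbb P^*$ be the law under which $s^*$ is uniform on $\{1,\dots,n\}$ and $\epsilon_0^*,\dots,\epsilon_m^*$ are fresh vectors with law $F$, all independent. Lemma 2.6.3 with lag $m+1$ shows that typically
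$$\mathbb P^*\Big(\sum_{k=1}^m\langle b,C_k\epsilon_k^*\rangle+\langle b,R_{s^*}\rangle\notin\mathcal U\Big)\le3\gamma/\beta .$$
By Fubini's theorem, each of these independent summands lies in some translate of $\mathcal U$ with probability at least $1-3\gamma/\beta$.

For $\langle b,C_k\epsilon^*_k\rangle$, the existence of such a cover is a deterministic property of $F$. It holds because a typical event is nonempty for large $n$. Since $\gamma$ is arbitrary, both assertions follow.

**Step 3: Choice of a resolution.** *There is an invertible matrix $W$ with concentrated rows that has the following property. For each $\gamma\in(0,1/2)$, some union $\mathcal K$ of boundedly many unit cubes satisfies $\mathbb P(W\epsilon\in\mathcal K)\ge1-\gamma$ and*
$$h\Big(\sum_{k=0}^mWC_kW^{-1}U_k+N\Big)-h(U_0+N)\ge\kappa_*-\eta/2,\tag{2.6.8}$$
*where the $U_k$ are now i.i.d. with the law of $W\epsilon$ given $W\epsilon\in\mathcal K$.*

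In case (b), take $W=\omega I_d$ and let $\mathcal K$ be a large cube. Then (2.6.7) and lower semicontinuity give the claim.

In case (a), write $\Psi_*(Q)=\sum_{k=1}^mC_k^\top QC_k$. Choose $M\ge1$ so that $M^2$ exceeds both $\|\Psi_*(I_d)\|$ and the constant of Lemma 2.6.2 for $\Psi_*$. Take $\delta$ from Theorem 2.5.1 for $d,m,M,\eta/4$. These constants do not depend on $n$. Let
$$\mathcal S=\{b:\ \mathbb P(|\langle b,\epsilon\rangle-z|\le1)\ge\delta/2\text{ for some }z\}.$$

This set contains a neighbourhood of the origin. For each $n$ it also lies in some ball. Otherwise there would be slabs of mass at least $\delta/2$ with widths tending to zero. They would all meet a fixed ball, so a subsequence would converge to a hyperplane of mass at least $\delta/2$. This contradicts $F\in\mathcal P$.

Choose $b_1,\dots,b_d\in\mathcal S$ whose determinant, in absolute value, is at least half the supremum. By Cramer's rule,
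$$bb^\top\preceq Q:=4d\sum_ib_ib_i^\top\qquad(b\in\mathcal S).$$
Choose $\theta>0$ with $\mathbb P(\theta|\epsilon|^2>1)\le1/n$, and define $W\succ0$ by
$$W^2=\sum_{j=1}^{d^2}\Psi_*^j(Q)+\theta I_d .$$
Then
$$|Wx|^2=4d\sum_{w,i}\langle w^\top b_i,x\rangle^2+\theta|x|^2,$$
where $w$ ranges over the products of $C_1,\dots,C_m$ of length between $1$ and $d^2$.

Each $b_i$ is concentrated. Repeated use of Step 2 shows that every $\langle w^\top b_i,\epsilon\rangle$ is clustered. If each of these linear forms is restricted to one unit interval and $\theta|x|^2\le1$, then $Wx$ is confined to a set of bounded diameter. Hence $W\epsilon$ is clustered. This provides $\mathcal K$ and shows that the rows of $W$ are concentrated.

It remains to check the hypotheses of Theorem 2.5.1. By the choice of $M$, we have $\Psi_*(W^2)\preceq M^2W^2$. Thus $\|WC_kW^{-1}\|\le M$.

Suppose that $\mathbb P(|\langle b',U_0\rangle-z|\le1)\ge\delta$. Then $b=Wb'$ belongs to $\mathcal S$, so $C_k^\top bb^\top C_k\preceq W^2$ for $1\le k\le m$. This gives
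$$|(WC_kW^{-1})^\top b'|=|W^{-1}C_k^\top b|\le1,$$
which is (2.5.1). Simultaneous conjugation does not change $\kappa_m$. Theorem 2.5.1 therefore proves (2.6.8).

**Step 4: From entropy to a finite partition.** Fix small $\gamma,\sigma>0$, and apply Steps 1 and 2 to the rows of $W$. We obtain vectors $Z_s=WP_s+\rho_s$ and a data-dependent union $\mathcal R$ of boundedly many unit cubes such that, typically,
$$\mathrm{fr}\{|\rho_s|_\infty>\sigma\}\le2\gamma,\qquad\mathrm{fr}\{WR_s\notin\mathcal R\}\le\gamma .$$
Let $[x]$ denote coordinatewise rounding down to $\sigma\mathbb Z^d$. Under $\mathbb P^*$, define
$$X^*=W\Big(\sum_{k=0}^mC_k\epsilon_k^*+R_{s^*}\Big),\qquad Z^*=X^*-W\epsilon_0^*+\rho_{s^*}.$$
The law of $([X^*],[Z^*])$ is the average over $s$ of the laws of $([WX_s],[Z_s])$ given $\mathcal F_{s-m-1}$.

Let $E$ be the event that all $W\epsilon_k^*$ lie in $\mathcal K$, that $WR_{s^*}\in\mathcal R$, and that $|\rho_{s^*}|_\infty\le\sigma$. Typically $\mathbb P^*(E)\ge1-\gamma'$, where $\gamma'=(m+4)\gamma$. Given $E$, the variables $\epsilon_0^*,\dots,\epsilon_m^*,s^*$ remain independent.

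Conditionally on $E$, and with $c$ depending only on $d$,
$$\begin{aligned}I([X^*];[Z^*])&\ge I([X^*]+N;[Z^*])\\&\ge h([X^*]+N)-h([X^*]-[Z^*]+N)\\&\ge h(X^*+N)-h(W\epsilon_0^*+N)-c\sigma\\&\ge\kappa_*-\eta/2-c\sigma .\end{aligned}$$
The third line uses Lemma 2.6.4. The last line drops the independent summand $WR_{s^*}$ and uses (2.6.8).

On $E$, both $[X^*]$ and $[Z^*]$ lie in a set $\mathcal V\subset\sigma\mathbb Z^d$ of bounded cardinality. Let $\phi$ merge all points outside $\mathcal V$ into one symbol. With $H_2$ the binary entropy function, the chain rule gives the unconditional bound
$$I(\phi[X^*];\phi[Z^*])\ge(1-\gamma')(\kappa_*-\eta/2-c\sigma)-H_2(\gamma').$$
The right side exceeds $\kappa_*-3\eta/4$ when $\gamma$ and $\sigma$ are small.

Apply Lemma 2.6.3 with lag $m+1$ to $([WX_s],[Z_s])$ and to each of its two components. It shows that the empirical law of $(\phi[WX_s],\phi[Z_s])$ differs from the law of $(\phi[X^*],\phi[Z^*])$ by $o_{\mathbb P}(1)$. Mutual information is uniformly continuous on alphabets of bounded size. So the empirical mutual information is typically greater than $\kappa_*-\eta$.

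For large $n$, $\phi[WX_s]$ is a function of a $K_n$-map of $X_s$, and $\phi[Z_s]$ is a function of a $K_n$-map of the lagged residuals. Hence typically $\hat I>\kappa_*-\eta$. This contradicts the definition of $\mathcal G$. □

### 2.6.4 Proof of Theorem 2.3.1

Let $\kappa_*$ be $\kappa$ or $\kappa(F)$. Fix $0<\eta<\min(1,\kappa_*)$, and put $n=\lceil(1+\eta)\Lambda/(\kappa_*-\eta)\rceil$.

Divide the time after $\Delta$ into consecutive stretches, the $j$-th of length $jn+K_{jn}$. This stretch ends at a time $t_j\le T+2nj^2$. Uniformly in $j\geq 1$ and $\Delta\le T$, for large $\Lambda$,
$$\xi_{jn,t_j}\le\Lambda+o(jn)\le jn(\kappa_*-\eta).$$
By Proposition 2.3.1, the stopping condition holds at $t_j$ with probability at least $1-\eta$, given everything before the stretch. Therefore
$$\mathbb E_\Delta\big[(\hat\Delta_\alpha-\Delta)_+\mid\mathcal F_\Delta\big]\le\sum_{j\ge1}(1+\eta)jn\,\eta^{j-1}=\frac{(1+\eta)n}{(1-\eta)^2}.$$
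This bound is uniform in $F_0$. When $\kappa_*=\kappa$, it is also uniform in $F\in\mathcal P$. Let $\Lambda\to\infty$ and then $\eta\to0$. □

### 2.6.5 Proof of Proposition 2.4.1

Let $f$ be the density of $F$. Let $X=\sum_{k\ge0}C_kU_k$, with independent $U_k\sim F$, and let $f_X$ be its density. Fix $\eta\in(0,1)$.

**Step 1: Choice of the pre-change law.** We construct a positive density $f_0$ with a moment of order $1/2$ such that $\log f_0$ is uniformly continuous and
$$-\mathbb E\log f_0(X)\le h(X)+\eta .$$
Let $g$ be the density proportional to $(1+|x|)^{-d-1}$. Then $\log g(X)$ is integrable. Put $\varphi_a=\min(f_X,a)\mathbb 1\{|x|\le a\}$. By monotone convergence,
$$\lim_{a\to\infty}\mathbb E\log(\varphi_a+\eta g/2)(X)\ge-h(X).$$
Fix a large $a$, and mollify $\varphi_a$ with a narrow, compactly supported kernel. By dominated convergence, this changes the expectation arbitrarily little. Add $\eta g/2$ to the mollified function and normalize, at a cost of at most $\eta/2$. The result is the required $f_0$. Let $F_0$ be its law.

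**Step 2: The likelihood ratio.** On $\mathcal F_{\Delta+n}$, the log-likelihood ratio of $\mathbb P_\Delta$ to $\mathbb P_\infty$ is
$$\ell_n=\sum_{t=\Delta+1}^{\Delta+n}\{\log f(B(L)Y_t)-\log f_0(X_t)\}.$$
Under $\mathbb P_\Delta$, let $\tilde X_t$ be the stationary version of the post-change residual process, driven by the same innovations after time $\Delta$.

The difference of two solutions of the post-change recursion solves the homogeneous stable recursion. Hence $|X_{\Delta+s}-\tilde X_{\Delta+s}|\le\varrho^sV_\Delta$ for some $\varrho<1$ and some random variables $V_\Delta$. The family $\{V_\Delta\}$ is tight, because both recursions are stable and both laws have a moment of positive order.

By the uniform continuity of $\log f_0$ and the ergodic theorem,
$$\ell_n/n\to-h(U_0)-\mathbb E\log f_0(X)\le\kappa(F)+\eta\tag{2.6.9}$$
in $\mathbb P_\Delta$-probability, uniformly in $\Delta$.

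If $F=\mathcal N(0,\Sigma)$, take $f_0=f_X$ instead. Then
$$|\log f_0(x)-\log f_0(y)|\le c|x-y|(|y|+|x-y|),$$
and (2.6.9) follows in the same way.

**Step 3: Change of measure.** Put $n=\lfloor(1-\eta)\Lambda/(\kappa(F)+2\eta)\rfloor$. Let $\tau$ satisfy $\mathbb P_\infty(\tau<\infty)\le\alpha$ for this $F_0$.

There are at least $(T+1)/n$ multiples of $n$ in $[0,T]$. One of them, say $\Delta$, therefore satisfies
$$\mathbb P_\infty(\Delta<\tau\le\Delta+n)\le ne^{-\Lambda}.$$
By (2.6.9),
$$\mathbb P_\Delta(\Delta<\tau\le\Delta+n)\le e^{n(\kappa(F)+2\eta)}ne^{-\Lambda}+\mathbb P_\Delta\{\ell_n>n(\kappa(F)+2\eta)\}\le ne^{-\eta\Lambda}+o(1)\to0 .$$
Meanwhile, $\mathbb P_\Delta(\tau>\Delta)=\mathbb P_\infty(\tau>\Delta)\ge1/2$. Thus $\mathbb E_\Delta[\tau-\Delta\mid\tau>\Delta]\ge(1-o(1))n$, uniformly in $\tau$. Let $\eta\to0$. □

# Bibliography

Bhattacharyya, S., & Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

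Bukh, B. (2008). Sums of dilates. *Combinatorics, Probability and Computing*, *17*, 627–639.

Chernoff, H., & Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *The Annals of Mathematical Statistics*, *29*, 972–994.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Croot, E., & Sisask, O. (2010). A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis*, *20*, 1367–1396.

Donoho, D. (1981). On minimum entropy deconvolution. *Applied Time Series Analysis II*, 565–608.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *Journal of Computer and System Sciences*, *69*, 448–484.

Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. *Journal of Time Series Analysis*, *15*, 607–611.

Hallin, M., & Paindaveine, D. (2004). Rank-based optimal tests of the adequacy of an elliptic VARMA model. *The Annals of Statistics*, *32*, 2642–2678.

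Han, K. (2023). *Robust autocovariance change point analysis for heavy-tailed time series* [Doctoral dissertation]. University of Georgia.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *The Annals of Mathematical Statistics*, *36*, 369–401.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, *44*, 2917–2929.

Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

Pergamenchtchikov, S., & Tartakovsky, A. G. (2018). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. *Statistical Inference for Stochastic Processes*, *21*. arXiv:1510.02903.

Pergamenchtchikov, S., Tartakovsky, A. G., & Spivak, V. (2022). Minimax and pointwise sequential changepoint detection and identification for general stochastic models. *Journal of Multivariate Analysis*, *190*. arXiv:2108.05086.

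Reshef, D. N., et al. (2011). Detecting novel associations in large data sets. *Science*, *334*, 1518–1524.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, *2*, 101–112.

Tang, E. Y. N., Chen, Y., Li, M., & Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing*, *19*, 603–639.

Unnikrishnan, J., Veeravalli, V. V., & Meyn, S. (2011). Minimax robust quickest change detection. *IEEE Transactions on Information Theory*, *57*, 1604–1614.

Wang, H. (2026). Sharp high-entropy bounds for sums of independent discrete random variables. arXiv:2609.21459.

Xu, H., Guerrier, S., Li, R., & Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

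Yu, Y., Padilla, O. H. M., Wang, D., & Rinaldo, A. (2020). A note on online change point detection. arXiv:2006.03283.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, *44*, 1246–1250.
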